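# The reach of exact matrix-analytic methods for generic Stochastic Fluid-Fluid Models with constant nonzero rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable stochastic fluid-fluid models with constant nonzero rates. Call the rates ordered if one rate vector dominates a positive multiple of the other. For ordered rates, finite Riccati equations give the stationary transform and, for an exponential initial level, the first-return transform. We prove that for all other rates no such formulas exist for Lebesgue-almost every generator. The first-return transform then satisfies no algebraic differential equation, and the stationary transform satisfies no linear one with polynomial coefficients. We illustrate the results with examples.

## 1. Introduction

Stochastic fluid models (SFMs) describe buffers, reservoirs and risk reserves whose content is driven by a finite Markov chain. Their main measures follow exactly from a matrix Riccati equation [1, 8, 24]. Bean and O'Reilly [6] added a second buffer to obtain the stochastic fluid-fluid model (SFFM), for which the Riccati equation is an equation between operators. The goal of this paper is to determine when these operators can be replaced exactly by finite matrices.

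We consider an SFFM $\{(\varphi(t),X(t),Y(t)):t\ge0\}$ of the following form.

- The phase $\varphi(\cdot)$ is a Markov chain on a finite set $\mathcal S$ with generator $\mathbf T$.
- In phase $i$, the level $X$ changes at rate $c_i$ when $X>0$ and at rate $\max\{0,c_i\}$ when $X=0$.
- The level $Y$ behaves in the same way, with rates $r_i$.

Write $\mathbf C=\mathrm{diag}(c_i)$, $\mathbf R=\mathrm{diag}(r_i)$, $\mathcal S_\pm=\{i:\pm c_i>0\}$ and $\mathcal S^\pm=\{i:\pm r_i>0\}$. A generator is *stable* if it has one closed class and its stationary vector $\boldsymbol\pi$ satisfies $\boldsymbol\pi\mathbf C\mathbf 1<0$ and $\boldsymbol\pi\mathbf R\mathbf 1<0$.

Matrix formulas are available when one level has no lower boundary [5]. They are also available for tandem models [13, 23]. For Lévy input, explicit transforms are known when one buffer always dominates the other [2, 21]. Without such an ordering, special models have been reduced to boundary value problems [12, 20], and discretisations have been developed [3, 4]. Bean, O'Reilly and Palmowski [7] began the search for exact matrix formulas with both boundaries present. They assumed proportional absolute rates, a structured generator and an exponential initial level, and proposed extending the method to more general SFFMs.

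In this paper we find the exact range of rates for which such an extension is possible with a generic generator.

**Assumption 1.** The rates $c_i,r_i$ are constant and nonzero, and $\mathcal S_+$ and $\mathcal S^+$ are nonempty.

**Assumption 2.** The set $\mathcal T$ of stable generators with all off-diagonal entries positive is nonempty. "Almost every" refers to Lebesgue measure on these entries.

We call the rates **ordered** if there is $k>0$ such that
$$c_i\ge kr_i\ \text{ for all } i,\qquad\text{or}\qquad c_i\le kr_i\ \text{ for all } i.$$
Under these assumptions we establish the following dichotomy.

- If the rates are ordered, then for every irreducible stable generator the stationary transform is an algebraic function given by finite Riccati equations. So is the transform of $X$ at the end of a busy period of $Y$, when $X(0)$ is exponential with a possible atom at zero (Theorem 1). This half adapts known arguments [2, 5, 13, 21, 23].
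- If the rates are not ordered, fix any law for $X(0)$. For almost every $\mathbf T\in\mathcal T$, some entry of the first-return transform satisfies no algebraic differential equation, and some entry of the stationary transform satisfies no linear differential equation with polynomial coefficients (Theorem 2). This is the main result.

In the second case, no finite combination of Riccati solutions, eigenvalues, matrix exponentials and indefinite integrals gives the first-return transform. The same holds for almost every stable four-phase model with the structure assumed in [7] and all four directions of movement (Theorem 3).

The closest classifications concern walks with small steps [14, 15] and reflected Brownian motion [11] in a quadrant. There the kernel is scalar and quadratic in each variable, so its roots define two involutions [16] and lead to a difference equation. The kernel of an SFFM is a matrix, its determinant has degree $|\mathcal S|$ in each variable, and the unknown boundary transforms are vectors.

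We first show that a differential equation valid for many generators survives the merging of phases. This leaves models with two or three phases. For three phases the kernel is cubic, and we iterate its roots, as in the orbits of [10]. The iteration gives a non-solvable group of germs at infinity, which would act on the solutions of any differential equation for the unknown transform. A classical observation of Hurwitz [18] rules this out.

Section 2 collects the tools, and Section 3 treats ordered rates. Section 4 proves the main result and gives examples. Section 5 concludes, and the Appendix proves two preliminary lemmas.

## 2. Preliminaries

### 2.1 Transforms and the kernel equation

Let $\widetilde X(t)=\int_0^tc_{\varphi(s)}ds$ and $\widetilde Y(t)=\int_0^tr_{\varphi(s)}ds$. Then
$$X(t)=\max\Big\{X(0)+\widetilde X(t),\ \max_{s\le t}\big(\widetilde X(t)-\widetilde X(s)\big)\Big\}.\tag{1}$$
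Suppose $Y(0)=0$, and let $X(0)$ have a law $\mu$, independently of the phase process. With $\theta=\inf\{t>0:Y(t)=0\}$, the *first-return transform* is
$$\widehat\Psi_{ij}(\alpha)=\mathbb E\big[e^{-\alpha X(\theta)};\varphi(\theta)=j\mid\varphi(0)=i\big],\qquad i\in\mathcal S^+,\ j\in\mathcal S^-.$$

For a stationary phase process indexed by $\mathbb R$, the stationary levels at time zero are
$$X=\sup_{t\ge0}\int_{-t}^0c_{\varphi(s)}ds,\qquad Y=\sup_{t\ge0}\int_{-t}^0r_{\varphi(s)}ds.\tag{2}$$
The *stationary transform* is the row vector with entries $F_j(\alpha,\beta)=\mathbb E[e^{-\alpha X-\beta Y};\varphi=j]$. Its boundary parts are
$$\xi_j(\alpha)=|r_j|\,\mathbb E[e^{-\alpha X};Y=0,\varphi=j],\qquad \zeta_j(\beta)=|c_j|\,\mathbb E[e^{-\beta Y};X=0,\varphi=j].$$

We treat two problems with one notation.

- In the *stationary problem*, $\mathbf O=\mathbf F/\beta$, $\mathbf u=\boldsymbol\xi$, $\mathbf v=\boldsymbol\zeta/\beta$ and $\boldsymbol\nu=\mathbf 0$.
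- In the *first-return problem*, $X(0)=Y(0)=0$ and $\varphi(0)$ has a law $\boldsymbol\nu$ on $\mathcal S^+$. Here $\mathbf u=\boldsymbol\nu\widehat\Psi$, padded with zeros, and
$$O_j=\mathbb E\int_0^\theta e^{-\alpha X-\beta Y}I(\varphi=j)\,dt,\qquad v_j=|c_j|\,\mathbb E\int_0^\theta e^{-\beta Y}I(X=0,\varphi=j)\,dt.$$

In both problems, $\mathbf u$ is supported on $\mathcal S^-$ and $\mathbf v$ on $\mathcal S_-$.

**Lemma 1.** *Let $\mathbf T$ be stable and $\mathbf K=\mathbf T-\alpha\mathbf C-\beta\mathbf R$. For $\Re\alpha,\Re\beta>0$,*
$$\mathbf O(\alpha,\beta)\,\mathbf K=\mathbf u(\alpha)+\alpha\mathbf v(\beta)-\boldsymbol\nu.\tag{3}$$
*In particular,*
$$\big(\mathbf u(\alpha)+\alpha\mathbf v(\beta)-\boldsymbol\nu\big)\mathbf h=0\quad\text{whenever }\mathbf K\mathbf h=\mathbf 0.\tag{4}$$

**Proof:** The generator of the SFFM maps $e^{-\alpha x-\beta y}h_i$ to
$$e^{-\alpha x-\beta y}\Big((\mathbf{Kh})_i-\alpha|c_i|h_iI(x=0,c_i<0)-\beta|r_i|h_iI(y=0,r_i<0)\Big).$$
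Take the stationary expectation, or apply Dynkin's formula on $[0,\theta]$. We have $\mathbb E\theta<\infty$ by (17) in the Appendix. ∎

### 2.2 Differential equations of bounded size

A function $f(\alpha)$ is *D-algebraic* if $E(\alpha,f,f',\dots,f^{(N)})=0$ for some nonzero polynomial $E$. Otherwise it is *D-transcendental*. It is *D-finite* if $E$ can be taken linear and homogeneous in $f,\dots,f^{(N)}$.

Both classes contain the algebraic functions. They are closed under sums, products, differentiation, analytic continuation and algebraic substitutions. The D-algebraic functions are also closed under division, algebraic extension, composition and indefinite integration; see [9, 11] and the references there. We use two classical theorems.

- **Maillet [22].** If a formal series $\sum g_nz^n$ is D-algebraic, then $|g_n|\le L^{n+1}(n!)^L$ for some $L$ and all $n$.
- **Hölder [17].** The gamma function is D-transcendental. Hence so is $\Gamma'/\Gamma$.

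Let $\mathcal A_N$ be the set of holomorphic functions on $\Re\alpha>0$ satisfying an equation of order and total degree at most $N$. Define $\mathcal L_N$ in the same way with linear homogeneous equations. Below, $\mathcal C$ denotes any one of these sets. We write $\widehat\Psi\in\mathcal C$, or $\boldsymbol\xi\in\mathcal C$, if every sum of distinct entries of one row belongs to $\mathcal C$.

**Lemma 2.** *The set $\mathcal C$ is closed under locally uniform limits, scalar multiples and dilations of $\alpha$. Suppose $f(\alpha;\tau)$ is jointly analytic, with $\tau$ in a connected open subset of a Euclidean space. Then $f(\cdot;\tau)\in\mathcal C$ either for all $\tau$ or for a null set of $\tau$.*

**Proof:** Membership means that a fixed finite list of monomials in $\alpha,f,\dots,f^{(N)}$ is linearly dependent. This property is invariant under the two scalings. It is equivalent to the identical vanishing of the Wronskian $W$ of the list, so it passes to limits. If $W(\alpha_0;\tau_0)\ne0$, then membership is confined to the zeros of the nonzero analytic function $W(\alpha_0;\cdot)$. ∎

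### 2.3 Dependence on the generator

**Lemma 3.** *The following statements hold locally uniformly in $\Re\alpha>0$.*

1. *$\widehat\Psi$ and $\boldsymbol\xi$ are continuous on the set of stable generators.*
2. *Near an irreducible stable generator, they extend holomorphically in $\alpha$ and the positive off-diagonal entries jointly.*
3. *As $n\to\infty$, the transform $\widehat\Psi(\alpha/n)$ for the generator $\mathbf T/n$ and initial law $\mu$ tends to $\widehat\Psi(\alpha)$ for $\mathbf T$ and $X(0)=0$.*

Choose disjoint nonempty sets $\mathcal S_1,\dots,\mathcal S_m\subset\mathcal S$, each with positive weights $\rho_i$ summing to one. Suppose that the *averaged rates*
$$\bar c_k=\sum_{i\in\mathcal S_k}\rho_ic_i,\qquad \bar r_k=\sum_{i\in\mathcal S_k}\rho_ir_i$$
are nonzero. A *reduced model* is an SFFM with these rates, an irreducible stable generator $\bar{\mathbf T}$, and $X(0)=0$.

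**Lemma 4.** *If $\widehat\Psi\in\mathcal C$ for all $\mathbf T\in\mathcal T$, then $\widehat\Psi\in\mathcal C$ for every reduced model. The same holds for $\boldsymbol\xi$.*

**Remark 1.** Physically, a reduced model arises when the chain switches very quickly within each $\mathcal S_k$ and stops visiting the remaining phases.

Lemmas 3 and 4 are proved in the Appendix.

## 3. Ordered rates

Let $\mathbf Q=|\mathbf R|^{-1}(\mathbf T-s\mathbf C)$, partitioned according to $\mathcal S^+\cup\mathcal S^-$. Suppose $s$ is real and $s(c_i-kr_i)\ge0$ for all $i$. Denote by $\boldsymbol\Psi_s$ the minimal nonnegative solution of
$$\mathbf Q^{+-}+\mathbf Q^{++}\boldsymbol\Psi_s+\boldsymbol\Psi_s\mathbf Q^{--}+\boldsymbol\Psi_s\mathbf Q^{-+}\boldsymbol\Psi_s=\mathbf 0,\tag{5}$$
and put
$$\mathbf U_s=\mathbf Q^{--}+\mathbf Q^{-+}\boldsymbol\Psi_s,\qquad \mathbf H_s=\begin{bmatrix}\boldsymbol\Psi_s\\ \mathbf I\end{bmatrix}.$$
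Let $\mathbf p=[\mathbb P(X=0,\varphi=j)]$ be the stationary boundary mass of the SFM $(\varphi,X)$, which follows from its own Riccati equation [1, 24].

**Theorem 1.** *Let $\mathbf T$ be irreducible and stable. Let $\mathbb P(X(0)>x)=pe^{-\lambda x}$ for $x\ge0$, where $0\le p\le1$ and $\lambda>0$.*

*(a) If $c_i\ge kr_i$ for all $i$ and some $k>0$, then for all but finitely many $\alpha>0$,*
$$\widehat\Psi(\alpha)=\Big(1-\frac{p\alpha}{\lambda+\alpha}\Big)\boldsymbol\Psi_\alpha,\qquad [\xi_j(\alpha)]_{j\in\mathcal S^-}=\alpha\,\mathbf p|\mathbf C|\mathbf H_\alpha\mathbf U_\alpha^{-1},$$
*and $\mathbf F=(\beta\boldsymbol\xi(\alpha)+\alpha\mathbf p|\mathbf C|)\mathbf K^{-1}$ wherever $\mathbf K$ is invertible.*

*(b) If $c_i\le kr_i$ for all $i$ and some $k>0$, then*
$$\widehat\Psi(\alpha)=\boldsymbol\Psi_0-\frac{p\alpha}{\lambda+\alpha}\boldsymbol\Psi_{-\lambda},$$
*and $\mathbf F$ is given by (a) with the buffers exchanged.*

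*In both cases $\widehat\Psi$ and $\mathbf F$ are algebraic functions.*

**Remark 2.** Part (b) is the busy-period formula of [7, Theorem 3]. For these rates it needs neither the boundary conditions nor the structured generator used there.

**Proof:** Replacing $\mathbf C$ by $\mathbf C-k\mathbf R$ leaves (5) unchanged and makes $\mathbf T-s\mathbf C$ a subgenerator. The minimal nonnegative solution is the first-return matrix of the resulting killed SFM [5, 8, 24]. Since $\widetilde Y(\theta)=0$,
$$[\boldsymbol\Psi_s]_{ij}=\mathbb E[e^{-s\widetilde X(\theta)};\varphi(\theta)=j\mid\varphi(0)=i].$$
This function of $s$ is analytic in the interior of its range and semialgebraic by (5). It is therefore algebraic.

In case (a), $\widetilde X\ge k\widetilde Y\ge0$ on $[0,\theta]$, so (1) gives $X(\theta)=X(0)+\widetilde X(\theta)$. In case (b), $\widetilde X(\theta)-\widetilde X(s)\le-k\widetilde Y(s)\le0$ for $s\le\theta$. Hence $X(\theta)=\max\{X(0)+\widetilde X(\theta),0\}$, and
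$$\mathbb P(X(\theta)>x,\varphi(\theta)=j\mid\varphi(0)=i)=pe^{-\lambda x}[\boldsymbol\Psi_{-\lambda}]_{ij}.$$
Both formulas for $\widehat\Psi$ follow.

In case (a), (2) gives $X\ge kY$, so $\boldsymbol\zeta=\mathbf p|\mathbf C|$. Since $\mathbf U_\alpha-k\alpha\mathbf I$ is a subgenerator, the test function $e^{-\alpha x}\mathbf H_\alpha e^{\mathbf U_\alpha y}$ and its derivatives are bounded on $\{x\ge ky\ge0\}$. By (5),
$$(\mathbf T-\alpha\mathbf C)\mathbf H_\alpha+\mathbf R\mathbf H_\alpha\mathbf U_\alpha=\mathbf 0.$$
So the generator of the SFFM, applied to the test function, has only boundary terms. Their stationary expectation gives
$$[\xi_j(\alpha)]_{j\in\mathcal S^-}\mathbf U_\alpha=\alpha\mathbf p|\mathbf C|\mathbf H_\alpha.$$
If $\mathbf U_\alpha$ is singular then so is $\mathbf T-\alpha\mathbf C$, and this happens for finitely many $\alpha$. Equation (3) now gives $\mathbf F$. ∎

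## 4. Main result

We first identify the small models contained in every unordered one. Multiplying row $i$ of $\mathbf T$ and the pair $(c_i,r_i)$ by a positive constant is a change of time in phase $i$. It preserves $\widehat\Psi$ and multiplies $\boldsymbol\xi$ by a constant. A change of the unit of $Y$ has the same effect. We call these operations *normalisations*.

**Lemma 5.** *Suppose that the rates are not ordered.*

*(a) If $c_ir_i<0$ for some $i$, there is a two-phase reduced model with $\bar c_1>0>\bar r_1$ and $\bar c_2<0<\bar r_2$.*

*(b) Otherwise there are three averaged rate pairs which, after normalisation, are*
$$(c_0,r_0)=-\sigma(1,1),\qquad(c_j,r_j)=\sigma(1,m_j)\quad(j=1,2),\tag{6}$$
*with $\sigma\in\{1,-1\}$ and $0<m_2<1<m_1$.*

**Proof:** Label each phase NE, NW, SW or SE by the quadrant containing $(c_i,r_i)$, and call $r_i/c_i$ its slope. The inequalities $c_i\le kr_i$ have no solution $k>0$ exactly when there is an SE phase, or some NE slope is smaller than some SW slope. The inequalities $c_i\ge kr_i$ have no solution exactly when there is an NW phase, or some NE slope is larger than some SW slope. Both alternatives hold here.

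(a) We need averaged SE and NW vectors with a positive combination in the open SW quadrant. The coefficients then determine a stable two-state generator. By symmetry, assume that phase $i$ is NW.

If there is no SW phase, there is an SE phase. Take $\mathbf T\in\mathcal T$, and average the SE phases and the NW phases with weights proportional to $\boldsymbol\pi$. Discarding the NE phases keeps both drifts negative.

If there is an SW phase, some segment from an SE or NE vector to an SW vector crosses the negative $r$-axis, at a point $w_0$. For small $s>0$, both coordinates of $w_0+s(c_i,r_i)$ are negative. This remains true when $w_0$ is moved slightly along the segment into the SE quadrant.

(b) Let $[a,b]$ and $[a',b']$ be the convex hulls of the NE and SW slopes. Then $a<b'$ and $a'<b$. If $a<b$, some average of SW phases has slope in $(a,b)$, which gives $\sigma=1$. If $a=b$, then $a'<a<b'$, which gives $\sigma=-1$. ∎

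### 4.1 Two phases

**Lemma 6.** *In every stable two-phase model with $c_1>0>r_1$, $c_2<0<r_2$ and $X(0)=0$, the function $\widehat\Psi_{21}$ is D-transcendental and $\xi_1$ is not D-finite.*

**Remark 3.** This is the fluid polling model of [20]. Its kernel curve is a conic, and the passage to a $q$-difference equation below is the standard one [11, 15, 16].

**Proof:** Normalise so that $T_{12}=T_{21}=1$, with rates $(a_1,-b_1)$ and $(-a_2,b_2)$. Stability means that $a=a_1/a_2<1<b=b_1/b_2$. Put $q=b/a>1$ and $\Delta=a_2b_1-a_1b_2>0$. Then $\mathbf K(1,z)^{\mathsf T}=\mathbf 0$ at
$$\alpha(z)=\frac{b_1+b_2-b_2z-b_1/z}{\Delta},\qquad\beta(z)=\frac{a_1+a_2-a_2z-a_1/z}{\Delta}.$$
For $\Re z<0$, the real parts of both are positive and bounded away from zero. So $g(z)=u_1(\alpha(z))/\alpha(z)$ is bounded there.

Equation (4) reads $v_2(\beta(z))=\nu_2/\alpha(z)-g(z)/z$. Since $\beta(a/z)=\beta(z)$ and $\alpha(a/z)=\alpha(qz)$, we obtain
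$$g(z)=\frac{z^2}{a}g(qz)+\nu_2w(z),\qquad w(z)=\frac z{\alpha(z)}-\frac z{\alpha(qz)}.\tag{7}$$

**Step (i): first return, $\nu_2=1$.** We have
$$\frac1{\alpha(z)}=-\frac{\Delta}{b_1}\,\frac{z}{(1-z)(1-z/b)}.$$
Hence $w(z)=\sum_{n\ge2}w_nz^n$ with all $w_n>0$. Iterating (7) $n$ times leaves a remainder $O(z^{2n})$. So $g$ has an asymptotic series $\sum g_nz^n$ as $z\to0$ in the left half-plane, with $g_0=g_1=0$ and
$$g_{n+2}=q^ng_n/a+w_{n+2}.$$
In particular $g_{2n+2}\ge w_2q^{n(n+1)}$.

By Cauchy's estimates, the expansion can be differentiated along the negative axis. If $u_1$ were D-algebraic, then $g$ and its asymptotic series would be too. This contradicts Maillet's theorem.

**Step (ii): stationarity, $\nu_2=0$.** Suppose $u_1$ is D-finite, and take the monic linear equation of least order for $g$ over $\mathbb C(z)$. By (7) and uniqueness of this equation, the finite set of nonzero poles of its coefficients is invariant under $z\mapsto qz$. This set is therefore empty, and $g$ continues holomorphically along every path in $\mathbb C\setminus\{0\}$.

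On the arc $z=e^{\mathrm it}$, $0<t\le\pi$, we have $\Re\alpha(z)>0$, so the continuation is $u_1(\alpha(z))/\alpha(z)$. It is unbounded as $z\to1$, because $\alpha(1)=0$ and $u_1(0)>0$. This is a contradiction. ∎

### 4.2 Three phases

Take the rates (6) and put $m_0=1$. We need only one generator. Let $T_{0j}=a_j$ and $T_{j0}=q_j$ for $j=1,2$, and $T_{12}=T_{21}=0$, where
$$\begin{aligned}
\sigma=1:&\quad(a_1,a_2)=\varepsilon(1,t),\quad q_1=q_2=1;\\
\sigma=-1:&\quad a_1=a_2=\tfrac12,\quad(q_1,q_2)=2\varepsilon(1,t).
\end{aligned}$$
Put $q_0=a_1+a_2$, $p_j=a_jq_j$ and $d_j=p_j/(m_j-1)$. In both cases $(p_1,p_2)=\varepsilon(1,t)$. Fix $t>0$ so small that
$$k_j:=m_j(d_1+d_2)+d_j>0,\qquad j=1,2.\tag{8}$$
This condition does not involve $\varepsilon$. The generator is stable for small $\varepsilon>0$.

Define
$$\ell_i=q_i+c_i\alpha+r_i\beta,\qquad P=\ell_0\ell_1\ell_2-p_1\ell_2-p_2\ell_1,\qquad \mathbf h=(\ell_1\ell_2,\ q_1\ell_2,\ q_2\ell_1)^{\mathsf T}.$$
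Then $\mathbf{Kh}=(-P,0,0)^{\mathsf T}$. On the curve $P=0$ we have
$$(\ell_0\ell_1-p_1)(\ell_0\ell_2-p_2)=p_1p_2\neq0.\tag{9}$$

At $\varepsilon=0$ the curve consists of the three lines $\ell_i=0$. Their intersections $(\alpha_{ij},\beta_{ij})$ are as follows.

| | $(\alpha_{0j},\beta_{0j})$, $j=1,2$ | $(\alpha_{12},\beta_{12})$ |
|---|---|---|
| $\sigma=1$ | $(1,-1)/(m_j-1)$ | $(-1,0)$ |
| $\sigma=-1$ | $(-m_j,1)/(m_j-1)$ | $(0,0)$ |

Let $D^X_{ij}$ and $D^Y_{ij}$ be the closed discs of radius $\delta$ about $\alpha_{ij}$ and $\beta_{ij}$. Write $2D$ for a disc with doubled radius. We fix $\delta$ small in terms of $m_1,m_2$, so that in particular the doubled discs in each plane are disjoint. We then take $\varepsilon$ sufficiently small.

For $\beta$ outside the two discs $D^Y_{ij}$, $j\ne i$, the cubic $P(\cdot,\beta)$ has a simple holomorphic root $A_i(\beta)$. As $\varepsilon\to0$, it converges uniformly to the root given by line $i$. This follows from Rouché's theorem: on a small circle about the latter root, the limiting cubic has modulus at least a constant times $(1+|\beta|)^2$, and the perturbation is $O(\varepsilon(1+|\beta|)^2)$.

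Define the roots $B_i(\alpha)$ of $P(\alpha,\cdot)$ in the same way. Near infinity, $A_i$ and $B_i$ are mutually inverse. We call their graph *sheet $i$*. From $\ell_0=p_1/\ell_1+p_2/\ell_2$ we get
$$\begin{aligned}
A_j(\beta)&=-m_j\beta-\sigma q_j+d_j/\beta+O(\beta^{-2}),\qquad j=1,2,\\
B_0(\alpha)&=-\alpha+\sigma q_0+(d_1+d_2)/\alpha+O(\alpha^{-2}).
\end{aligned}\tag{10}$$

Let $\mathcal M_X$ be the field of meromorphic functions of $\alpha$ on the Riemann sphere outside $2D^X_{02}$. Let $\mathcal M_Y$ be the corresponding field in $\beta$, outside $2D^Y_{01}$.

**Lemma 7.** *The cubic $P(\cdot,\beta)$ is irreducible over $\mathcal M_Y$, and $P(\alpha,\cdot)$ is irreducible over $\mathcal M_X$.*

**Proof:** A root in $\mathcal M_Y$ would be a holomorphic extension of some $A_i$ over $D^Y_{02}$ and $D^Y_{12}$.

Let $\{j,k\}=\{1,2\}$. As $\varepsilon\to0$, the function $(\ell_0\ell_k-p_k)(A_j(\beta),\beta)$ converges on the boundaries of the doubled discs to a quadratic with roots $\beta_{0j}$ and $\beta_{12}$. If $A_j$ extended over $D^Y_{0j}$ or $D^Y_{12}$, this function would have a zero, by Rouché's theorem. That contradicts (9), and excludes $A_1$ and $A_2$.

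If $A_0$ extended over $D^Y_{02}$, so would $A_2$, because $A_1$ is holomorphic there and the sum of the roots is a polynomial. So the cubic has no root in $\mathcal M_Y$. The proof over $\mathcal M_X$ is the same, using $D^X_{01}$ and $D^X_{12}$. ∎

Next we extract a scalar equation from (4). In the first-return problem, take $\boldsymbol\nu=(0,a_1,a_2)/q_0$ if $\sigma=1$, and $\boldsymbol\nu=(1,0,0)$ if $\sigma=-1$.

**Lemma 8.** *In each of the two problems there are $\chi_X\in\mathcal M_X$, $\chi_Y\in\mathcal M_Y$ and $\kappa\ge0$ such that*
$$\chi_X(\alpha)\,d\alpha=\chi_Y(\beta)\,d\beta+\kappa\,d(\beta/\alpha)\quad\text{on sheet }0.\tag{11}$$
*If the entries of $\mathbf u$ are D-algebraic, so is $\chi_X$. Moreover, one of the following holds:*

- *$\kappa=0$ and $\chi_X\not\equiv0$;*
- *$\kappa>0$, $\sigma=1$, $\chi_X=O(\alpha^{-2})$ and $\chi_Y=O(\beta^{-2})$ at infinity.*

**Proof:** **Step (i): continuation.** Let $\eta=1/(2m_1)$. At $\varepsilon=0$, the matrices $\mathbf T+\eta\mathbf C$ and $\mathbf T+\eta\mathbf R$ are triangular with negative diagonals. Their Perron eigenvalues are thus negative for small $\varepsilon$.

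Let $\mathbf w>\mathbf 0$ be the Perron vector of the first matrix, and $f=e^{\eta x}w_i$. The generator of the SFFM maps $f$ to at most $-\gamma f+L$, for some $\gamma,L>0$. Dynkin's formula shows that $\mathbb E\int_0^\theta e^{\eta X}dt$ and the stationary mean of $e^{\eta X}$ are finite. The same holds for $Y$. So (3) and (4) extend to $\{\Re\alpha>-\eta,\Re\beta>0\}$ and to $\{\Re\alpha>0,\Re\beta>-\eta,\beta\ne0\}$.

Now let $\Re\alpha<-\eta/2$. Exclude $D^X_{02}$ if $\sigma=1$, and $D^X_{01}$ if $\sigma=-1$. The roots $B_j(\alpha)$, $j\in\mathcal S^-$, are then holomorphic and uniformly close to $-\alpha/m_j$. Their real parts are positive and bounded away from zero.

Equation (4) at these roots is a square linear system for $[u_j(\alpha)]_{j\in\mathcal S^-}$. Its determinant has exact order $\alpha^2$ at infinity. Solving it continues $\mathbf u$ meromorphically, with polynomial growth, and the result agrees with $\mathbf u$ on $-\eta<\Re\alpha<-\eta/2$. By (3), $\mathbf u$ also has polynomial growth on $\Re\alpha>-\eta$. The same argument applies to $\mathbf v$. Therefore $\mathbf u$ and $\mathbf v$ are meromorphic on the sphere

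- outside $D^X_{02}$ and $D^Y_{01}$, respectively, if $\sigma=1$;
- outside $D^X_{01}$ and $D^Y_{02}$, respectively, if $\sigma=-1$.

Equation (4) holds on each sheet $j\in\mathcal S^-=\mathcal S_-$. By Cramer's rule, $\mathbf v$ is D-algebraic if $\mathbf u$ is. Limits at infinity can be computed along the positive axis, where $\mathbf u$ is bounded and $\mathbf v\to\mathbf 0$. Thus $\mathbf u=O(1)$ and $\mathbf v=O(1/\beta)$.

**Step (ii): $\sigma=1$.** Put $\kappa=0$ in the stationary problem and $\kappa=1/q_0$ in the first-return problem. On the curve, $\boldsymbol\nu\mathbf h=\kappa\ell_0h_0$. So on sheet 0, (4) becomes
$$\frac{\kappa q_0-u_0(\alpha)}{\alpha}=v_0(\beta)+\kappa+\kappa\frac\beta\alpha.$$
Let $\chi_X$ be the derivative of the left side, and $\chi_Y=v_0'$. This gives (11) and the required orders at infinity. If $\kappa=0$, the left side has a pole at zero, so $\chi_X\not\equiv0$.

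**Step (iii): $\sigma=-1$.** Put
$$M_u=(\mathbf u(\alpha)-\boldsymbol\nu)\mathbf h/\alpha,\qquad M_v=\mathbf v(\beta)\mathbf h,\qquad M=M_u+M_v.$$
Then $M$ vanishes on sheets 1 and 2. With subscripts on $P$ denoting partial derivatives, define
$$\chi_Y(\beta)=\frac M{P_\alpha}(A_0(\beta),\beta),\qquad\chi_X(\alpha)=-\frac M{P_\beta}(\alpha,B_0(\alpha)).$$
Since $P_\alpha d\alpha+P_\beta d\beta=0$ on the curve, (11) holds with $\kappa=0$. Also, $\chi_X$ is D-algebraic if $\mathbf u$ is.

By Step (i), $\chi_Y$ is meromorphic outside $2D^Y_{01}\cup D^Y_{02}$. We must extend it over $D^Y_{02}$. As $M_v$ has degree at most one in $\alpha$, the sum of $M_v/P_\alpha$ over the three roots is zero. Hence, near infinity,
$$\chi_Y(\beta)=\sum_{i=0}^2\frac{M}{P_\alpha}(A_i(\beta),\beta)=\sum_{i=0}^2\frac{M_u}{P_\alpha}(A_i(\beta),\beta).$$
For $\Re\beta<-1-\delta$, all three roots have positive real part. The last sum is then $(2\pi\mathrm i)^{-1}\oint(M_u/P)\,d\alpha$, over a contour in $\Re\alpha>0$ enclosing them. It is holomorphic throughout this half-plane, which contains $D^Y_{02}$. Thus $\chi_Y\in\mathcal M_Y$.

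Similarly, the sum of $M_u/P_\beta$ over the roots $B_i(\alpha)$ is a constant multiple of $1/\alpha$. The sum of $M_v/P_\beta$ is holomorphic on $\Re\alpha<-1-\delta$, which contains $D^X_{01}$. Thus $\chi_X\in\mathcal M_X$.

It remains to show that $M\not\equiv0$ on sheet 0. There $\alpha\sim-\beta$, $\ell_j\sim(1-m_j)\beta$ for $j=1,2$, and
$$\alpha M=q_1\ell_2(u_1+\alpha v_1)+q_2\ell_1(u_2+\alpha v_2)-\nu_0\ell_1\ell_2.$$
In the first-return problem the last term dominates. In the stationary problem, let $z_j=\mathbb P(X=Y=0,\varphi=j)>0$. Then $u_j\to m_jz_j$ and $\beta v_j\to z_j$, so
$$\alpha M/\beta\to(m_1-1)(1-m_2)(q_1z_1+q_2z_2)>0.\qquad∎$$

Let $G$ be the group of germs at infinity generated by $g_j=A_j\circ B_0$, $j=1,2$.

**Lemma 9.** *The group $G$ is not solvable.*

**Proof:** We use the classical commutator calculus for germs [19]. Say that a germ $\alpha+a\alpha^{-k}+\cdots$, with $a\ne0$ and $k\ge0$, has *depth* $k$. If $g$ and $\tilde g$ have depths $k\ne l$ and coefficients $a,b$, then
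$$g\circ\tilde g-\tilde g\circ g=ab(l-k)\alpha^{-k-l-1}+\cdots.$$
So their commutator has depth $k+l+1$, and its commutator with $g$ has depth $2k+l+2$. A group containing two different depths therefore passes this property to its derived group, and is not solvable.

The germs $a\alpha+b+c/\alpha+\cdots$ admit two homomorphisms, with images
$$\alpha\mapsto a\alpha+b\qquad\text{and}\qquad\begin{bmatrix}a&c\\0&1/a\end{bmatrix}.$$
By (10), $g_j=m_j\alpha+\text{const}-k_j/\alpha+\cdots$. The affine images of $g_1,g_2$ do not commute, since their unique fixed points are close to the distinct points $\alpha_{01},\alpha_{02}$. The matrix images commute only if
$$k_1(m_2-1/m_2)=k_2(m_1-1/m_1).$$
By (8), the two sides have opposite signs.

Thus the commutator of $g_1$ and $g_2$ is $\gamma=\alpha+t_0+t_1/\alpha+\cdots$ with $t_0t_1\ne0$. It has depth 0. Its conjugate $\tilde\gamma=g_1\circ\gamma\circ g_1^{-1}$ is $\alpha+m_1t_0+m_1^2t_1/\alpha+\cdots$, and
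$$\gamma\circ\tilde\gamma-\tilde\gamma\circ\gamma=t_0t_1m_1(m_1-1)\alpha^{-2}+\cdots.$$
So $G$ also contains an element of depth 2. ∎

**Lemma 10.** *For the generator above and $X(0)=0$, both $\widehat\Psi$ and $\boldsymbol\xi$ have a D-transcendental entry.*

**Proof:** Suppose that $\mathbf u$ is D-algebraic in one of the two problems. Then so is $\chi_X$. Let $\mathcal Z_X$ be the set of formal differentials $y\,d\alpha$, with $y\in\mathbb C((1/\alpha))$, such that $y$ satisfies every algebraic differential equation satisfied by $\chi_X$. Define $\mathcal Z_Y$ from $\chi_Y$ in the same way. Write $\omega=\chi_X\,d\alpha$.

**Step (i): all three sheets transport solutions.** For $i=0,1,2$, define a bijection from formal differentials in $\alpha$ to those in $\beta$ by
$$\tau_i(y\,d\alpha)=y(A_i(\beta))A_i'(\beta)\,d\beta-\kappa\,d\big(\beta/A_i(\beta)\big).$$
Equation (11) says that $\tau_0\omega=\chi_Y\,d\beta$. We claim that $\tau_i\mathcal Z_X=\mathcal Z_Y$ for every $i$.

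Let $E$ be a differential polynomial that vanishes at $\chi_Y$. Apply it to the coefficient of $\tau_i(y\,d\alpha)$, using $d/d\beta=-(P_\beta/P_\alpha)\,d/d\alpha$. The result is a differential polynomial in $y$ with coefficients in the field $\mathbb C(\alpha)[\beta]/(P)$, evaluated at $\beta=B_i$. So it has the form
$$E_0(y)+B_iE_1(y)+B_i^2E_2(y),$$
where $E_0,E_1,E_2$ are differential polynomials over $\mathbb C(\alpha)$ that do not depend on $i$.

This expression vanishes for $i=0$ and $y=\chi_X$. Each $E_k(\chi_X)$ lies in $\mathcal M_X$, so all three are zero by Lemma 7. Hence each $E_k$ vanishes on $\mathcal Z_X$, and $\tau_i\mathcal Z_X\subset\mathcal Z_Y$. The same argument applied to $\tau_i^{-1}$ proves the claim.

Consequently the group $\widetilde G$ generated by $\tau_0^{-1}\tau_1$ and $\tau_0^{-1}\tau_2$ preserves $\mathcal Z_X$. Its elements have the form
$$\omega'\mapsto g^*\omega'+d\rho,\qquad g\in G,\quad\rho\in\mathbb C[[1/\alpha]],\tag{12}$$
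where $g^*(y\,d\alpha)=y(g)g'\,d\alpha$. Every $g\in G$ occurs.

**Step (ii): $\omega$ is isolated.** This is Hurwitz's argument [18]. Choose an equation $E(\chi_X)=0$ of least order, and then of least degree in the highest derivative. Its linearisation at $\chi_X$ is a nonzero linear differential operator. Hence, for $w=c\alpha^{-n}+\cdots$ with $c\ne0$,
$$E(\chi_X+w)=c\,I(n)\alpha^{s-n}+O(\alpha^{s-n-1})+O(\alpha^{s'-2n}),$$
where $I$ is a nonzero polynomial and $s,s'$ are fixed integers. For large $n$ the right side is nonzero. So, for large $n$, the only element of $\mathcal Z_X$ of the form $\omega+O(\alpha^{-n})\,d\alpha$ is $\omega$.

**Step (iii): contradiction.** Fix an integer $L\ge1$ with $\chi_X=O(\alpha^L)$. The group $\widetilde G$ acts on the finite-dimensional space of differentials $O(\alpha^L)\,d\alpha$ modulo $O(\alpha^{-n})\,d\alpha$. It acts by affine maps with triangular linear parts. So the kernel $\widetilde G_n$ is normal and has a solvable quotient.

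By Lemma 9, $\widetilde G_n$ contains an element (12) with $g\ne\mathrm{id}$. Its linear part fixes $d\alpha$ and $\alpha\,d\alpha$ modulo $O(\alpha^{-n})\,d\alpha$. For $n\ge2$, this forces $g=\alpha+a\alpha^{-k}+\cdots$ with $a\neq0$ and $k\ge n-1$. No nonzero differential is fixed by such maps $g^*$ for all large $n$. Indeed, if $\omega'=(c\alpha^s+\cdots)\,d\alpha$, then
$$g^*\omega'-\omega'=\big(ca(s-k)\alpha^{s-k-1}+\cdots\big)\,d\alpha.$$

By Step (ii), $\widetilde G_n$ fixes $\omega$ for all large $n$. If $\kappa=0$, the action is linear, so $\omega=0$. This contradicts Lemma 8.

Suppose $\kappa>0$. By normality, $\widetilde G_n$ also fixes $\tau_0^{-1}\tau_j\omega$. The difference $\tau_0^{-1}\tau_j\omega-\omega$ is then fixed by the linear parts $g^*$, so it is zero. Thus (11) holds on all three sheets.

Write $\chi_X=x\alpha^{-2}+\cdots$ and $\chi_Y=y\beta^{-2}+\cdots$. On sheet $i$ we have $\beta/\alpha=-1/m_i-q_i/(r_i\alpha)+O(\alpha^{-2})$. Comparing coefficients of $\alpha^{-2}d\alpha$ in (11) gives
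$$x+m_iy=\kappa q_i/r_i,\qquad i=0,1,2.$$
Since $\sigma=1$, the affine function $m\mapsto x+my$ is positive at $m_1$ and $m_2$, and negative at $m_0\in(m_2,m_1)$. This is impossible. ∎

### 4.3 Arbitrary unordered rates

We can now prove the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the rates are not ordered. Fix any law $\mu$ for $X(0)$. Then for almost every $\mathbf T\in\mathcal T$:*

*(a) some entry of $\widehat\Psi$ is D-transcendental;*

*(b) for every $\beta>0$, some entry of $\mathbf F(\cdot,\beta)$ is not D-finite;*

*(c) if $c_ir_i>0$ for all $i$, then for every $\beta>0$ some entry of $\mathbf F(\cdot,\beta)$ is D-transcendental.*

**Remark 4.** Let $X(0)$ be as in Theorem 1. Then Theorems 1 and 2 show that the following are equivalent:

- the rates are ordered;
- $\widehat\Psi$ and $\mathbf F$ are algebraic for all $\mathbf T\in\mathcal T$;
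- $\widehat\Psi$ is D-algebraic for a set of generators of positive measure;
- $\mathbf F(\cdot,1)$ is D-finite for a set of generators of positive measure.

No bound on the size of the matrices or the order of the equations is assumed. Part (b) is weaker than part (a) because the homogeneous form of (7) has solutions built from theta functions, and these are D-algebraic.

**Proof:** The open set $\mathcal T$ is connected. To see this, write $T_{ij}=J_{ij}/\pi_i$ for $i\ne j$. The positive flows $J_{ij}$ are constrained only by the linear balance equations. The positive probability vector $\boldsymbol\pi$ is constrained only by the two linear drift inequalities. So $\mathcal T$ is a continuous image of a convex set.

If all entries of $\widehat\Psi$ are D-algebraic, then $\widehat\Psi\in\mathcal A_N$ for some $N$. Suppose this happens for a set of generators that is not null. Then it does so with a single $N$. By Lemmas 2 and 3, $\widehat\Psi\in\mathcal A_N$ throughout $\mathcal T$. By Lemma 4, the same holds for every reduced model. Lemma 5 then gives a contradiction with Lemma 6 or Lemma 10. This proves (a).

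The same argument with $\mathcal L_N$ shows that, almost everywhere, some entry of $\boldsymbol\xi$ is not D-finite. If all $c_ir_i>0$, only Lemma 10 is needed, and we may use $\mathcal A_N$. Finally, (3) gives
$$\beta\boldsymbol\xi(\alpha)=\mathbf F(\alpha,\beta)\mathbf K-\alpha\boldsymbol\zeta(\beta),$$
which yields (b) and (c). ∎

### 4.4 Examples

The structured generators of [7] form a null set, so they need a separate argument. Take the four phases used in the examples there, with rates
$$(1,1),\quad(1,-1),\quad(-1,-1),\quad(-1,1).$$
Let $\mathcal T'$ be the six-parameter family of stable generators
$$\mathbf T=\begin{bmatrix}-a\mathbf I&a\mathbf P\\ b\mathbf P'&-b\mathbf I\end{bmatrix},\qquad a>b>0,\tag{13}$$
where $\mathbf P,\mathbf P'$ are positive stochastic $2\times2$ matrices.

**Theorem 3.** *Fix any law $\mu$ for $X(0)$. For almost every choice of parameters in $\mathcal T'$, the entry $\widehat\Psi_{42}$ is D-transcendental.*

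**Proof:** Parametrise $\mathcal T'$ by $a,b$ and the stationary transition frequencies $J_{ij}$ of the jump chain. With $J_i=\sum_jJ_{ij}$, stability means
$$(J_1-J_2)/a+(J_4-J_3)/b<0.$$
This condition is convex in $J$. It holds for all $a,b$ when $J_1<J_2$ and $J_4<J_3$. Hence $\mathcal T'$ is connected.

Suppose the theorem fails. By Lemmas 2 and 3, there is $N$ such that $\widehat\Psi_{42}\in\mathcal A_N$, with $X(0)=0$, for every stable limit of members of $\mathcal T'$. Take the limit whose nonzero transition rates are
$$T_{13}=a,\quad T_{31}=T_{42}=b,\quad T_{24}=ap,\quad T_{23}=a(1-p),\qquad0<p<1.$$
Its closed class is $\{1,3\}$, and it is stable.

The equation $(a-t)(b+t)=abp$ has roots $t_+>0>t_->-b$. Put $z_\pm=1+t_\pm/b$. Then $\mathbf K(0,z_\pm,0,1)^{\mathsf T}=\mathbf 0$ when $\beta=\alpha+t_\pm$. With $g(\alpha)=\widehat\Psi_{42}(\alpha)/\alpha$, equation (4) gives
$$z_\pm g(\alpha)+v_4(\alpha+t_\pm)=1/\alpha$$
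for large $\Re\alpha$. Let $\tau=t_+-t_-$ and $\rho=z_-/z_+\in(0,1)$. Eliminating $v_4$ gives
$$z_+g(\alpha)-z_-g(\alpha+\tau)=\frac1\alpha-\frac1{\alpha+\tau}.\tag{14}$$
By iteration,
$$z_+\widehat\Psi_{42}(\tau s)=1-(1-\rho)s\sum_{k\ge1}\frac{\rho^{k-1}}{s+k}.\tag{15}$$
Substituting (15) into the differential equation shows that
$$\sum_{k\ge1}\rho^{k-1}\Big(\frac1k-\frac1{s+k}\Big)\in\mathcal A_{2N}.\tag{16}$$
Let $p\uparrow1$ and $a\downarrow b$, so that $\rho\to1$. The limit of (16) is $\Gamma'(s+1)/\Gamma(s+1)$ plus a constant. It lies in $\mathcal A_{2N}$ by Lemma 2, contradicting Hölder's theorem. ∎

**Example 1.** The formula of [7, Theorem 3] cannot hold in the generality stated there. Take the two-phase model of [7, Example 2], in which $c_i=-r_i$. Start in the phase with $r_i>0$, with an exponential $X(0)$ of rate $\lambda$ and no atom, as [7, Theorem 2] allows. By (1), $X(\theta)=\max\{X(0),H\}$ on $\{\theta<\infty\}$, where $H=\max_{t\le\theta}Y(t)$. Therefore
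$$\mathbb P(X(\theta)\le v,\ \theta<\infty)=(1-e^{-\lambda v})\,\mathbb P(H\le v,\ \theta<\infty).$$
This is positive for $v>0$ and is $o(v)$ as $v\to0$. The formula in [7] has the form $A-Be^{-\lambda v}$, which cannot have both properties. Theorem 1(b) gives a class of rates for which its busy-period part is correct.

**Example 2.** "Almost every" in Theorem 2(b) cannot be replaced by "every irreducible stable". Let $X$ and $Y$ be independent stable two-phase SFMs. The product phase space has rates in all four quadrants, so the rates are not ordered. Yet $\mathbf F$ is a Kronecker product of two rational transforms.

## 5. Conclusions

For stable SFFMs with constant nonzero rates and a generic generator, exact solvability by finite matrices is decided by the rates alone. If they are ordered, Riccati equations suffice. If they are not, the first-return transform is D-transcendental and the stationary transform is not D-finite. Exact representations of the first-return transform must then involve further operations, such as infinite series or integrals depending on a parameter. Our results do not restrict the accuracy of numerical approximations.

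We have not determined the exceptional generators. Apart from Lemmas 6 and 10 and Theorem 3, we have not treated prescribed sparse transition patterns. Zero rates and level-dependent rates $r_i(x)$ are also outside our results. It remains open whether Theorem 2(c) extends to all unordered models with at least three phases.

## Appendix

**Proof of Lemma 3.** Suppose that some column of $e^{\mathbf T}$ has all entries at least $\delta>0$, and that both drifts are at most $-\delta$. These conditions hold with a common $\delta$ near any stable generator.

By Doeblin's argument, the phase distribution converges geometrically, at a rate depending only on $\delta$. So $\mathbb E\widetilde Y(n)-n\boldsymbol\pi\mathbf R\mathbf 1$ is bounded, and the martingale $\mathbb E[\widetilde Y(n)\mid\varphi(s),s\le k]$, $0\le k\le n$, has bounded increments. The same holds for $\widetilde X$. The Azuma–Hoeffding inequality gives, for any initial phase,
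$$\mathbb P\big(\widetilde X(n)\ge-\max_i|c_i|\big)+\mathbb P\big(\widetilde Y(n)\ge-\max_i|r_i|\big)\le Le^{-n/L},\tag{17}$$
where $L$ depends only on $\delta$ and the rates.

Each entry of $\widehat\Psi$ or $\boldsymbol\xi$ is the mean of a variable $Z$ that is holomorphic and uniformly bounded in $\Re\alpha>0$. For $\widehat\Psi$, put $Z_n=ZI(\theta\le n)$. For $\boldsymbol\xi$, define $Z_n$ by restricting the suprema in (2) to $t\le n$. Then $Z_n$ depends on the phase path in a window of length $n$. By (17) and a union bound, $\mathbb P(Z_n\ne Z)$ decreases exponentially, locally uniformly in $\mathbf T$. The law of the phase path in a bounded window is continuous in $\mathbf T$ in total variation. This proves part 1.

For part 2, let $\mathbf T'$ be a complex perturbation of the positive entries, with zero row sums. On the window, put
$$\Lambda_n=\prod_{\text{jumps }i\to j}\frac{T'_{ij}}{T_{ij}}\ \exp\int\big(T'_{\varphi(s)\varphi(s)}-T_{\varphi(s)\varphi(s)}\big)\,ds.$$
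In the stationary case include the factor $\pi'_i/\pi_i$ for the initial phase. This likelihood ratio is holomorphic in $\mathbf T'$. The number of jumps is dominated by a Poisson variable. So for any $\eta>0$, we have $\mathbb E|\Lambda_n|^2\le4e^{\eta n}$ in a small enough neighbourhood of $\mathbf T$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\Lambda_1Z_1]+\sum_{n\ge1}\mathbb E[\Lambda_{n+1}(Z_{n+1}-Z_n)]$$
converges uniformly there. It is holomorphic, and for real $\mathbf T'$ it equals the mean of $Z$ under $\mathbf T'$.

For part 3, divide time and both levels by $n$. This turns the generator $\mathbf T/n$ into $\mathbf T$, and $X(0)$ into $X(0)/n$. By (1), replacing this initial level by zero changes $X(\theta)$ by at most $X(0)/n$. Bounded convergence completes the proof. ∎

**Proof of Lemma 4.** By Lemma 2 and part 3 of Lemma 3, we may take $X(0)=0$. Every stable generator is a limit of members of $\mathcal T$, so membership in $\mathcal C$ extends to all stable generators. Making the phases outside $\bigcup_k\mathcal S_k$ unreachable from that set, we may delete them.

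For distinct $i\in\mathcal S_k$ and $j\in\mathcal S_l$, set
$$T^{(n)}_{ij}=\begin{cases}n\rho_j,&k=l,\\ \bar T_{kl}\rho_j,&k\ne l.\end{cases}$$
The index $\bar\varphi$ of the current set is a Markov chain with generator $\bar{\mathbf T}$, and we use the same path $\bar\varphi$ for all $n$. Given this path, the phase is resampled from $\rho$ at rate $n$ and at the jumps of $\bar\varphi$. The drifts are those of the reduced model, and the Doeblin condition holds uniformly in $n\ge1$. So (17) is uniform in $n$.

The differences between $\widetilde X(t),\widetilde Y(t)$ and their reduced counterparts have second moments $O(1/n)$. All these paths are uniformly Lipschitz, so they converge locally uniformly in probability. By (1), (2) and (17), so do the reflected levels and their stationary versions.

In stationarity, let $V(t)=Y(t)-Y(0)-\widetilde Y(t)$. Then
$$\sum_{j\in\mathcal S_l}\xi_j(\alpha)=\mathbb E\int_0^1e^{-\alpha X(t)}I(\bar\varphi(t)=l)\,dV(t).$$
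The functions $V$ are nondecreasing, uniformly Lipschitz and uniformly convergent in probability. Hence this sum converges to the entry $\xi_l(\alpha)$ of the reduced model.

For the first return, let $\bar r_k>0>\bar r_l$ and start in a phase $i\in\mathcal S_k\cap\mathcal S^+$. Let $\tau$ be the first jump time of $\bar\varphi$. On $[0,\tau]$ we may write $\widetilde Y(t)=W(nt)/n$. Here $W$ is the unreflected level for the chain resampled within $\mathcal S_k$ at rate one, and it is independent of $\bar\varphi$. Since $r_i>0$ and $\bar r_k>0$, the event $\{W(t)>0\text{ for all }t>0\}$ has a probability $\gamma>0$.

Outside this event, $\theta<\tau$ with probability tending to one, and then $\varphi(\theta)\notin\mathcal S_l$. On this event, $\theta>\tau$. The reduced unreflected level is positive from $\tau$ until its return time. It then crosses zero with negative slope, almost surely not at a jump of $\bar\varphi$. So on this event $(\theta,X(\theta),\bar\varphi(\theta))$ converges in probability to its reduced counterpart.

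It follows that $\sum_{j\in\mathcal S_l\cap\mathcal S^-}\widehat\Psi_{ij}(\alpha)$ tends to $\gamma$ times the entry $(k,l)$ of the reduced transform. All the functions involved are uniformly bounded, so the convergence is locally uniform by Vitali's theorem. Lemma 2 completes the proof. ∎
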